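# A Short Proof of Restricted Distribution Automatizability for PCR

Claude

*Autonomous unpublished manuscript*

## Abstract

Juba showed that polynomial-size refutations in *polynomial calculus with resolution (PCR)* can be detected in quasipolynomial time from randomly masked examples, provided that the underlying distribution has a *bias gap*. We give a short, self-contained proof with no loss in any parameter. It rests on two facts about a *core* of a monomial, meaning a divisor that directly forces each of the remaining literals:

- With high probability, a monomial has a core of logarithmic degree, which can be chosen greedily.
- Any two such cores are provably equal in low degree, because each is provably equal to their product.

Replacing every monomial of a refutation by any such core then yields a refutation of logarithmic degree.

## 1 Introduction

Suppose that examples are drawn from an unknown distribution $D$ on $\{0,1\}^n$, and that we see each coordinate only with probability $\mu$. Given a system $\varphi$ of polynomial equations, we want to certify that $\varphi$ is seldom satisfied under $D$. We must succeed whenever $\varphi$ has a small refutation from premises that the data support, although we are given neither the premises nor the refutation. A proof system for which this can be done efficiently is called *PAC-automatizable*. The main theorem of Juba [6, Theorem 28] solves this problem for PCR in quasipolynomial time when $D$ has a bias gap. We give a simpler proof of that theorem.

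### 1.1 Motivation and context

The problem combines Valiant's PAC-Semantics [10] with Khardon and Roth's proposal to treat learning and reasoning as one task [7]. Juba [4] observed that premises which can be verified on partial examples need never be identified: it suffices to search for a refutation on each example separately. He then showed that, under random masking and a bias gap, this search can be confined to logarithmic width for resolution [5] and to logarithmic degree for PCR [6]. We know of no other proof of the PCR result.

The special difficulty of PCR is cancellation. If one monomial is shortened differently in two lines, the copies no longer cancel. The proof in [6] deletes literals one at a time in a fixed order, which multiplication can disturb. Its Lemma 27 repairs this by converting one deletion order into another. The conversion splits a derivation into epochs and runs two backward inductions over auxiliary families of monomials. A separate case analysis, supported by Lemmas 23 and 25 there, decides which monomials can be shortened.

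### 1.2 Setting and results

A distribution has a bias gap if, after conditioning on a few literals, every variable is either reasonably balanced or almost determined. The main examples are *affine distributions*, the uniform distributions on affine subspaces of $\mathbb F_2^n$.

**Theorem 1 (Juba; cf. Theorem 11)** *PCR is PAC-automatizable in quasipolynomial time under independent masking for distributions with a bias gap, and in particular for affine distributions.*

Theorem 11 gives the full quantitative guarantee of [6, Theorem 28], including both kinds of unknown premises allowed there. We prove it for a variant of Juba's algorithm, described in Section 3.2. The only outside result the proof uses is Hoeffding's inequality. The hardness results of [6] are separate, and we do not revisit them.

### 1.3 Technical overview

We learn the low-degree monomials that are almost never 1 and treat them as zero. A divisor $c$ of a monomial $m$ is a core if $c\bar\ell$ is then zero for every other literal $\ell$ of $m$.

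To find a core, we build it up from 1, adding a literal only if it is not yet forced. For affine distributions this resembles choosing a basis. If the process stops early, we have a core. If it runs long, the example very likely falsifies a chosen literal. The product is then zero and forces everything, so we again have a core. Literals that are forced to be *false* need no separate treatment, so Lemma 25 of [6] has no counterpart here.

Two cores $c,c'$ of $m$ force each other's literals, so $c=cc'=c'$. This replaces Lemma 27 of [6], and no order or canonical representative is needed.

**Relationship to earlier work.** The plan of the algorithm and the idea of shortening monomials with learned constraints are Juba's [5, 6]. So are the estimate $(1-\mu\beta)^d$ and the union bound over omitted literals in Lemma 8. Bounded-degree proof search is due to Clegg, Edmonds and Impagliazzo [2]. Replacing a wide conjunction by a low-degree stand-in, with its error terms as axioms, goes back to Buss et al. [1]. Pang [8, Section 5] gives a recent simulation of this kind, also using telescoping identities. Our contribution is the use of greedily chosen cores as the stand-ins, and the shorter analysis that results.

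## 2 Our setting: background and approach

### 2.1 PAC-Semantics

Let $n\ge2$. The *literals* are $x_i$ and $\bar x_i$ for $i\le n$, and $\bar\ell$ is the complement of $\ell$. A *monomial* is a set of literals, written as a product, and its degree is its cardinality. Thus $\ell^2=\ell$, divisors are subsets, and the empty monomial is 1. A *polynomial* $f$ is a formal rational linear combination of monomials, and stands for the equation $f=0$.

We write $\Pr[t]$ for the probability that a monomial $t$ equals 1 under $D$. In the language of PAC-Semantics, the constraint $t=0$ is *$(1-\eta)$-valid* when $\Pr[t]\le\eta$.

**Definition 2 (Bias gap [6])** *$D$ has a width-$d$ $(\beta,1-\eta)$ bias gap if the following holds for every variable and every monomial $t$ of degree at most $d$ with $\Pr[t]>0$. Conditioned on $t=1$, either both values of the variable have probability at least $\beta$, or one has probability at least $1-\eta$.*

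Affine distributions have a $(1/2,1)$ gap at every width. Indeed, conditioning on a monomial leaves an affine distribution, in which each coordinate is constant or unbiased.

### 2.2 Partial examples

**Definition 3 (Independent masking)** *A partial example $\rho\sim M_\mu(D)$ is obtained by drawing $x\sim D$ and revealing each coordinate with probability $\mu$. These choices are independent of each other and of $x$. A literal is true or false under $\rho$ if its variable is revealed and gives it that value.*

**Definition 4 (Witnessing)** *$\rho$ witnesses $f$ if each monomial of $f$ either has a false literal or has only true literals, and the coefficients of the monomials of the second kind sum to zero. It witnesses a system if it witnesses every member.*

This is what Definitions 15 and 16 of [6] say for polynomial equations. They bound $f$ above and below by letting each undetermined monomial range over $\{0,1\}$, and require both bounds to be zero. The bounds coincide only if no monomial is undetermined.

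### 2.3 Propositional proof systems

A PCR derivation starts from given premises and the axioms $x_i+\bar x_i-1$. Its rules are linear combination and multiplication by a literal. A *refutation* is a derivation of 1, and its *size* is the number of distinct monomials in it. The Boolean axioms are built into the convention $\ell^2=\ell$. A refutation written with exponents becomes one of ours, of no greater size, when the exponents are erased.

A derivation has *degree $k$* if its lines have degree at most $k$ and only lines of degree less than $k$ are multiplied. The polynomials derivable in degree $k$ form a vector space.

**Proposition 5 (Clegg et al. [2])** *Whether a system $F$ has a degree-$k$ refutation can be decided in $|F|\cdot n^{O(k)}$ arithmetic operations, where $|F|$ is the length of $F$.*

**Proof:** Start with the span of the axioms and the premises of degree at most $k$. Keep an echelon basis, with monomials of higher degree first. Repeatedly adjoin all products of a literal with a basis element of degree less than $k$, until the dimension stops growing. The dimension is at most $(2n+1)^k$. Finally, test whether the span contains 1. ■

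## 3 Automatizability of PCR

Fix a size bound $p\ge1$ and parameters $\mu,\beta,\epsilon,\gamma,\delta\in(0,1)$. Put

$$
d=\left\lceil\frac1{\mu\beta}\ln\frac p\gamma\right\rceil,\qquad N=(2n+1)^d,\qquad \eta=\frac{\gamma}{4nN}.
$$

There are at most $N$ monomials of degree at most $d$. We may assume $\gamma\le1/4$, since otherwise one of the two cases of Theorem 11 asks for a probability greater than 1. In particular, $d\ge2$ and $d\ge1/\mu$.

### 3.1 Cores of monomials

Let $L$ be a set of monomials of degree at most $d$, to be learned later. For a partial example $\rho$, let $A_\rho$ consist of $L$ and the literals that are false under $\rho$.

**Definition 6 (Core)** *A monomial is* null *if it is a multiple of a member of $A_\rho$. A* core *of $m$ is a divisor $c$ of $m$ such that $c\bar\ell$ is null for every literal $\ell\in m\setminus c$.*

Three facts are immediate. Every monomial is a core of itself. Every null divisor of $m$ is a core of $m$. If $c$ is a core of $m$, then $\ell c$ is a core of $\ell m$.

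**Lemma 7 (Cores agree)** *Let $c$ and $c'$ be cores of $m$.*

*(a) If every member of $A_\rho$ vanishes at $x\in\{0,1\}^n$, then $c(x)=m(x)$.*

*(b) $c-c'$ is derivable from $A_\rho$ in degree $\deg c+\deg c'$.*

**Proof:** (a) Otherwise $c(x)=1$ and $\ell(x)=0$ for some $\ell\in m\setminus c$. The null monomial $c\bar\ell$ would then equal 1 at $x$.

(b) List the literals of $c'\setminus c$ as $\ell_1,\dots,\ell_r$, and put $u_i=c\,\ell_1\cdots\ell_{i-1}$. Then

$$
c-cc'=\sum_i u_i(1-\ell_i)=\sum_i u_i\bar\ell_i-\sum_i u_i(\ell_i+\bar\ell_i-1).
$$

Each $u_i\bar\ell_i$ is null, being a multiple of $c\bar\ell_i$. So each summand on the right comes from a member of $A_\rho$ or an axiom by multiplying by literals, within the stated degree. By symmetry $c'-cc'$ is derivable too. Subtract. ■

**Lemma 8 (Small cores exist)** *Suppose that $D$ has a width-$d$ $(\beta,1-\eta)$ bias gap, and that $L$ contains every $t$ of degree at most $d$ with $\Pr[t]\le2n\eta$. Fix a monomial $m$. With probability at least $1-\gamma/p$ over $\rho\sim M_\mu(D)$, it has a core of degree at most $d$, which is moreover null if $\Pr[m]\le\eta$.*

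**Proof:** If $m$ contains complementary literals, their product lies in $L$ and is a null core. So assume that the literals of $m$ are on distinct variables. Start with $c=1$. While $\deg c<d$ and some $\ell\in m\setminus c$ has $\Pr[c\bar\ell]>\eta$, replace $c$ by $c\ell$. This process does not depend on $\rho$.

Suppose it stops with $\deg c<d$. For each $\ell\in m\setminus c$ we have $\Pr[c\bar\ell]\le\eta$, so $c\bar\ell\in L$. Hence $c$ is a core. Also $\Pr[c]\le\Pr[m]+n\eta$ by a union bound, so $c\in L$ if $\Pr[m]\le\eta$.

Otherwise $c=\ell_1\cdots\ell_d$, with the literals in the order chosen. Write $\ell_S=\prod_{j\in S}\ell_j$. For $S\subseteq\{1,\dots,i-1\}$,

$$
\Pr[\ell_i=0\mid\ell_S=1]\ \ge\ \Pr[\ell_1\cdots\ell_{i-1}\bar\ell_i]\ >\ \eta .
$$

The bias gap raises this lower bound to $\min(\beta,1-\eta)=\beta$. (Here $\beta\le1/2$, because $\Pr[\bar\ell_1]$ and $\Pr[\ell_1]\ge\Pr[\ell_1\bar\ell_2]$ both exceed $\eta$, and so are both at least $\beta$.) By the chain rule, $\Pr[\ell_S]\le(1-\beta)^{|S|}$ for all $S\subseteq\{1,\dots,d\}$.

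Now let $S$ index the literals of $c$ that $\rho$ reveals. This set is independent of the underlying example, so the probability that $c$ has no false literal is

$$
\mathbb E_S\Pr[\ell_S]\ \le\ \mathbb E_S(1-\beta)^{|S|}=(1-\mu\beta)^d\ \le\ \gamma/p .
$$

When $c$ does have a false literal, it is a null divisor of $m$, and hence a core. ■

### 3.2 Combining degree-bounded search with learning

**Algorithm 1.** The input is $\varphi$, the parameters above, and access to $M_\mu(D)$.

1. Draw $s_0=\lceil (N/(n\eta))^2\ln(4N/\delta)\rceil$ partial examples. For each monomial $t$ of degree at most $d$, let $q_t$ be the fraction of them under which all literals of $t$ are true. Set $L=\{t:\mu^{-\deg t}q_t\le3n\eta\}$.
2. Draw $s_1=\lceil\ln(2/\delta)/(2\gamma^2)\rceil$ fresh partial examples. For each such $\rho$:
   - Form $\varphi_\rho$ from $\varphi$ by replacing each monomial by any core of degree at most $d$, found by exhaustive search. Discard a polynomial if one of its monomials has no such core.
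   - Say that $\rho$ *succeeds* if $A_\rho\cup\varphi_\rho$ has a refutation of degree $2d+1$, and *fails* otherwise.
3. *Reject* if more than $\epsilon s_1$ examples fail. Otherwise *accept*.

Apart from its parameters, this differs from the algorithm of [6] in three ways. It rescales each count according to the degree of the monomial. It shortens the query by cores instead of successive deletions. It also adds false literals as premises instead of substituting their values.

**Analysis of Algorithm 1.** The learning step is routine.

**Lemma 9 (Learning)** *With probability at least $1-\delta/2$, the set $L$ contains every $t$ of degree at most $d$ with $\Pr[t]\le2n\eta$, and no $t$ with $\Pr[t]>4n\eta$.*

**Proof:** Let $j=\deg t$. The estimate $\mu^{-j}q_t$ is an average of independent variables with values in $\{0,\mu^{-j}\}$ and mean $\Pr[t]$. They vanish if $j>n$, and otherwise $\mu^{-j}\le d^j\le\binom dj n^j\le N$. By Hoeffding's inequality, the error exceeds $n\eta$ with probability at most $2\exp(-2s_0(n\eta/N)^2)\le\delta/(2N)$. Take a union bound over $t$. ■

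The next lemma is the whole simulation.

**Lemma 10 (Simulation)** *Let $\Pi$ be a refutation of $\varphi\cup\psi_0\cup\psi_1$, where $\psi_0$ consists of monomials and $\rho$ witnesses $\psi_1$. Suppose that every monomial $m$ of $\Pi$ has a core $m^*$ of degree at most $d$, which is null if $m\in\psi_0$. Then $\rho$ succeeds.*

**Proof:** Let $V$ be the space of polynomials derivable from $A_\rho\cup\varphi_\rho$ in degree $2d+1$. Extend $m\mapsto m^*$ linearly. We show by induction that $f^*\in V$ for every line $f$ of $\Pi$. Since $1^*=1$, this proves the lemma.

Linear combination steps are immediate. For the other lines, we write $f=\sum_j a_jm_j$ with each $m_j$ a monomial of $\Pi$. If $c_j$ is *any* core of $m_j$ of degree at most $d+1$, then $m_j^*-c_j\in V$ by Lemma 7(b). So it suffices to choose such cores with $\sum_j a_jc_j\in V$.

- If $f$ is an axiom, take $c_j=m_j$.
- If $f\in\varphi$, it was not discarded. Take the cores chosen by the algorithm.
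- If $f\in\psi_0$, take its null core.
- If $f\in\psi_1$, let $c_j$ be a false literal of $m_j$ if there is one. Otherwise all literals of $m_j$ are true, so $c_j=1$ is a core. The constant terms cancel, leaving a linear combination of members of $A_\rho$.
- If $f=\ell g$ for an earlier line $g=\sum_j a_jt_j$, take $m_j=\ell t_j$ and $c_j=\ell t_j^*$. Then $\sum_j a_jc_j=\ell g^*$, which lies in $V$ because $g^*\in V$ has degree at most $d$. (Each $\ell t_j$ does occur in $\Pi$: if it is absent from $g$, it has coefficient $a_j\ne0$ in $f$.) ■

**Theorem 11** *Let $D$ have a width-$d$ $(\beta,1-\eta)$ bias gap. Suppose that one of the following holds:*

1. *$\varphi$ is satisfied with probability at least $\epsilon+2\gamma$ under $D$.*
2. *$\varphi\cup\psi_0\cup\psi_1$ has a PCR refutation of size at most $p$, for some set $\psi_0$ of $(1-\eta)$-valid monomial constraints and some system $\psi_1$ that is witnessed with probability at least $1-\epsilon+2\gamma$ under $M_\mu(D)$.*

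*With probability at least $1-\delta$, Algorithm 1 rejects in the first case and accepts in the second. It uses $|\varphi|\cdot n^{O(d)}\log(2/\delta)$ operations.*

**Proof:** The running time follows from Proposition 5 and the bounds $1/\gamma\le e^d\le N=n^{O(d)}$. For correctness, fix an $L$ satisfying the conclusion of Lemma 9.

In the first case, let $x$ be the example underlying $\rho$. With probability at least $\epsilon+2\gamma-4n\eta N=\epsilon+\gamma$, both $\varphi$ and $L$ vanish at $x$. Then $A_\rho$ vanishes at $x$, and so does $\varphi_\rho$ by Lemma 7(a). Every polynomial derivable from them also vanishes at $x$, so $\rho$ fails.

In the second case, apply Lemma 8 to the at most $p$ monomials of the refutation. By Lemma 10 and a union bound, $\rho$ fails with probability at most $(\epsilon-2\gamma)+p\cdot\gamma/p=\epsilon-\gamma$.

In either case, Hoeffding's inequality shows that Step 3 errs with probability at most $e^{-2\gamma^2s_1}\le\delta/2$. Lemma 9 accounts for the other $\delta/2$. ■

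**Recovering the original statement.** Theorem 28 of [6] has the same two cases, with $d$ and $\eta$ replaced by

$$
d_0=\frac1{\mu\beta}\ln\frac{p\ln(2/\delta)}{\gamma^2\delta},\qquad \eta_0=\frac{\gamma}{4n(2n+1)^{d_0}} .
$$

Since $\ln(2/\delta)/(\gamma\delta)\ge4\ln2>e$, we have $d_0\ge\frac1{\mu\beta}\ln\frac p\gamma+1\ge d$, and hence $\eta_0\le\eta$. Its hypotheses therefore imply ours. Our running time is within its bound $n^{O(\frac1{\mu\beta}\log\frac p{\gamma\delta})}$, which leaves the input length implicit. PAC-automatizability [6, Definition 17] is the case $\psi_0=\emptyset$ with $\gamma$ halved. For constant $\mu$ and $\beta$, this gives Theorem 1.

**On the cost of arithmetic.** We have counted operations over $\mathbb Q$, as the bound from [2] used in [6] does. Coefficients in PCR can be very long [3], but a standard device [9] makes the bit complexity polynomial in our bound. Suppose the linear algebra takes $T$ field operations and zero tests on $b$-bit inputs. Keep numerators and denominators separately. The nonzero integers that arise have at most $b\,2^{O(T)}$ prime factors in total. Computing modulo a random prime of $O(T+\log(b/\delta))$ bits therefore preserves all zero tests with probability at least $1-\delta$. Halving $\delta$ absorbs this extra error.

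## 4 Directions for future research

Juba [6] asks whether the bias gap can be dropped. Our proof uses it only in Lemma 8, but that lemma does need it. Let the variables be independent, each equal to 1 with probability $1/n$. With constant probability the example is all zeros, and then any core of $\bar x_1\cdots\bar x_n$ must retain every hidden literal. A distribution-free argument along these lines would need richer stand-ins than divisors, together with an analogue of Lemma 7 for them.
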